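# The Approximability of the Shapley Value of Repair Cost for Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The repair cost of a database is the least number of tuples whose deletion restores consistency, and the Shapley value divides this cost among the tuples. Under functional dependencies (FDs), the cost can always be approximated within a factor of two. Livshits and Kimelfeld asked whether the Shapley value also has a constant-ratio approximation when the cost is NP-hard to compute. We show that it never does, unless NP ⊆ BPP. Moreover, we determine the optimal polynomial-time ratio for every set of FDs, up to a constant factor. Either there is an approximation scheme, or the optimal ratio on $n$ tuples is $n^2/\log^2 n$, $n^2/\log n$ or $n^2$. The lower bound $n^2/\log n$ assumes the randomized Gap Exponential Time Hypothesis, and the others assume NP ⊄ BPP. We then study the task of finding a tuple of approximately maximal Shapley value. Assuming NP ⊄ BPP, a constant ratio is achievable for every fixed error probability precisely when the FDs simplify to Boyce–Codd normal form.

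## 1. Introduction

An inconsistency measure tells how far a database is from satisfying its constraints. To decide which tuples to inspect, one also needs to know how much of this amount is due to each tuple. Hunter and Konieczny [HK10] used the Shapley value [Sha53] for this purpose in knowledge bases, and Livshits and Kimelfeld [LK22] began the study of its complexity for databases with FDs; see also the survey [BKLM23]. This article concerns the *repair cost* $\mathcal I_{\mathsf R}$, the number of deletions needed for consistency.

**Example 1.1.** Consider the FDs street city → zip and zip → city, and the following database.

| fact | street | city | zip |
|---|---|---|---|
| $f_1$ | Main | Albany | 12207 |
| $f_2$ | Main | Albany | 12180 |
| $f_3$ | River | Troy | 12180 |

The fact $f_2$ conflicts with each of the others, so the repair cost is 1. The Shapley values of $f_1,f_2,f_3$ are $1/6$, $2/3$ and $1/6$. Rough estimates would be enough to single out $f_2$. We will see that, for these two FDs, rough estimates are intractable in general, and so is singling out such a fact. ◊

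Livshits, Kimelfeld and Roy [LKR20] gave a procedure that repeatedly simplifies an FD set. We call what remains the *residual*. The repair cost is computable in polynomial time if the residual is empty, and is APX-complete otherwise. In the first case the Shapley value has a fully polynomial randomized approximation scheme (FPRAS), and in the second it has none unless NP ⊆ BPP [LK22]. Whether the second case admits some constant ratio was left open in [LK22, Section 8].

The known lower bound uses the fact that the Shapley values sum to the measure. Bienvenu, Figueira and Lafourcade [BFL25, Proposition 61] similarly transfer the factor 1.3606 from vertex cover to a related game for a conjunctive query. Such arguments cannot pass the factor 2, since the repair cost is a vertex cover number. Aziz et al. [ACG+16] rule out every constant ratio for the general traveling salesperson game, but there the underlying optimization problem is itself inapproximable.

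We prove that for every FD set with a nonempty residual, it is NP-hard to distinguish a Shapley value of at least $1-\epsilon$ from one of $O(\log^2 n/n^2)$. Every nonzero value lies in $[1/n^2,1]$, so this gap spans almost the entire range. We then find the optimal ratio for each FD set (Theorem 4.1). The same constructions give lower bounds for the Banzhaf value and all other nontrivial semivalues (Corollary 4.8).

Prioritizing tuples need not require estimating their values. We therefore also ask for a fact whose value is within a given ratio of the largest one. This problem has a different dichotomy (Theorem 5.1), whose criterion is that the residual is in Boyce–Codd normal form (BCNF). Table 1 summarizes the results, using terms defined in Section 2.

| Residual | Simplification steps | Estimating a value | Selecting a fact |
|---|---|---|---|
| empty | any | FPRAS [LK22] | $1+\epsilon$ |
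| Latin | all plain | $\Theta(n^2/\log^2 n)$ | $O(1)$ |
| Latin | some nested, none crossing | $\Theta(n^2/\log n)$ † | $O(1)$ |
| Latin | some crossing | $\Theta(n^2)$ | $O(1)$ |
| other BCNF | any | $\Theta(n^2)$ | $O(1)$ |
| not BCNF | any | $\Theta(n^2)$ | not within $n^{1/5}$ |

*Table 1: Polynomial-time ratios. Lower bounds assume NP ⊄ BPP, and † assumes randomized Gap-ETH. In the last column, the constants depend on the allowed error probability, and the lower bound holds for a sufficiently small constant error probability.*

Section 2 gives the definitions, and Section 3 collects basic properties of the value and of residuals. Section 4 treats estimation, and Section 5 treats selection. Section 6 concludes.

## 2. Preliminaries

### 2.1. Database Concepts

A database $D$ is a finite set of facts over a fixed set of attributes, and $n=|D|$. Let $\Delta$ be a set of nontrivial FDs. An attribute set is *closed* if it equals its closure under $\Delta$. A *key* is a minimal set whose closure contains all attributes. The set $\Delta$ is in *BCNF* if every left-hand side contains a key; in particular, the empty FD set is in BCNF.

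Two facts *conflict* if together they violate $\Delta$. This happens exactly when the set of attributes on which they agree is not closed. Neighbors, cliques and the degree $d_f$ of a fact refer to the graph of conflicts. We write $\alpha(S)$ for the largest size of a consistent subset of $S$, and use the same symbol for the independence number of a graph. Thus $\mathcal I_{\mathsf R}(S)=|S|-\alpha(S)$.

We use the simplification of [LKR20] in the form given in [LK22]. A pair $(X,Y)$ of attribute sets is *removable* if $X\cup Y\ne\emptyset$, the two sets have the same closure, and every left-hand side contains $X$ or $Y$. A *step* deletes $X\cup Y$ from the schema and from all FDs, and then drops trivial FDs. The step is

- *plain* if $X=Y$;
- *nested* if one of $X,Y$ strictly contains the other;
- *crossing* otherwise.

Fix any maximal sequence of steps, stopping if no FD is left. The resulting FD set $\Delta^*$, over the remaining attributes, is the *residual*. We call it *Latin* if it is nonempty, it is in BCNF, and every two distinct keys together contain all remaining attributes. A *group* of $D$ is a maximal set of facts that agree on all deleted attributes.

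Two FD sets over $(A,B,C)$ play a special role:
$$\Delta_L=\{AB\to C,\ AC\to B,\ BC\to A\},\qquad \Delta_Z=\{AB\to C,\ C\to B\}.$$
Each is its own residual. The first is Latin, and the second is the set of Example 1.1. The set $\Delta_L\cup\{\emptyset\to A'\}$, with a fourth attribute $A'$, reaches a Latin residual by a nested step.

### 2.2. Shapley Value

The value $\mathrm{Sh}(D,f)$ is the expectation of $\mathcal I_{\mathsf R}(S\cup\{f\})-\mathcal I_{\mathsf R}(S)$, where $S$ is the set of predecessors of $f$ in a uniformly random ordering of $D$. We write $\mathrm{Sh}(f)$ when $D$ is clear.

The difference is either 0 or 1. We say that $f$ is *free* for $S$ if it is 0, and *blocked* otherwise. So $f$ is free exactly when some maximum consistent subset of $S$ contains no neighbor of $f$.

A *$p$-sample* includes each fact independently with probability $p$. Let $\mu_f(p)$ be the probability that $f$ is blocked by a $p$-sample of $D\setminus\{f\}$, and let $\nu_f=1-\mu_f$. Ordering the facts by independent uniform arrival times gives Owen's formula [Owe72]:
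$$\mathrm{Sh}(f)=\int_0^1\mu_f(p)\,dp.\tag{1}$$

### 2.3. Complexity

The schema and the FDs are fixed. An algorithm *estimates with ratio* $\rho$ if, with probability at least $3/4$, its output $\hat s$ satisfies $\hat s\le \mathrm{Sh}(f)\le\rho(n)\hat s$. We say that the *optimal ratio* is $\Theta(\rho)$ if some randomized polynomial-time algorithm has ratio $O(\rho)$ and none has ratio $o(\rho)$. NP-hardness refers to Cook reductions.

Independent set and vertex cover are APX-hard on graphs of maximum degree three [AK00]. One lower bound uses the randomized Gap Exponential Time Hypothesis (Gap-ETH) [Din16, MR17]. Through the standard linear-size gap-preserving reductions [PY91, AK00], it implies the following. There are $\gamma,\zeta>0$ such that no randomized algorithm distinguishes $\alpha(H)\ge k$ from $\alpha(H)\le(1-\gamma)k$ in time $O(2^{\zeta m})$, given $k$ and a graph $H$ with $m$ vertices and maximum degree three.

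## 3. The Shapley Value of Repair Cost

### 3.1. Preliminary Analysis

**Observation 3.1.** *Two facts of the same group conflict if and only if they conflict under $\Delta^*$. For facts of different groups, let $(X,Y)$ be the first step that deletes an attribute on which they differ. They conflict if and only if they agree on $X$ or on $Y$.*

*Proof.* Deleting attributes on which two facts agree does not affect whether they conflict. This proves the first claim, and lets us consider the FD set just before the step $(X,Y)$. If the facts agree on $X$ or on $Y$, their agreement set is not closed, because it does not contain $X\cup Y$. Otherwise they agree on no left-hand side. ∎

The first bound below refines the gap property of [LK22].

**Lemma 3.2.** *The following hold.*

1. *If $f$ has no neighbor, then $\mathrm{Sh}(f)=0$. In general $\mathrm{Sh}(f)\ge d_f/n^2$, and $\mathrm{Sh}(f)\ge 1/(d_g(d_g+1))$ for every neighbor $g$ of $f$.*
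2. *For a clique $Q$ of size $s\geq 1$, we have $\sum_{f\in Q}(1-\mathrm{Sh}(f))\le 1+\ln s$.*
3. *If $M$ is the group of $f$, then $\mathrm{Sh}(D,f)\ge \mathrm{Sh}(M,f)$.*

*Proof.* (1) A fact without neighbors is always free. The fact $f$ is blocked if it comes second in the ordering and a neighbor comes first. It is also blocked if $g$ precedes $f$ and $f$ precedes the other neighbors of $g$, since $g$ is then isolated among the predecessors of $f$.

(2) The quantity $p\,\nu_f(p)$ is the probability that $f$ belongs to every maximum consistent subset of a $p$-sample of $D$. These events are disjoint for $f\in Q$. Hence $\sum_{f\in Q}\nu_f(p)\le\min(s,1/p)$, and we integrate.

(3) Suppose that $f$ is free for $S$. Then $f$ belongs to every maximum consistent subset $J$ of $S\cup\{f\}$. By Observation 3.1, no fact of $J\setminus M$ conflicts with any fact of $M$. If $f$ were blocked by $S\cap M$, we could replace $J\cap M$ by an equally large consistent subset of $S\cap M$, a contradiction. ∎

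A *branch* is a database $E$ with a set $R\subseteq E$ of *roots*. Its *activity* $\mathrm{act}(p)$ is the probability that $\alpha(S)>\alpha(S\setminus R)$ for a $p$-sample $S$ of $E$. If $R=\{r\}$, the activity is $p\,\nu_r(p)$.

To *combine* disjoint branches under a new fact $g$ means to make $g$ conflict with all roots, and to make roots of different branches conflict with each other. No other conflict is added.

**Lemma 3.3.** *If branches with activities $\mathrm{act}_i$ are combined under $g$, then $\nu_g(p)=\prod_i(1-\mathrm{act}_i(p))$.*

*Proof.* Let $S_i$ be the part of $S$ in the $i$th branch, and let $z_i=\alpha(S_i)-\alpha(S_i\setminus R_i)$. A consistent set uses roots of at most one branch. Therefore $\alpha(S)=\sum_i\alpha(S_i\setminus R_i)+\max_i z_i$. Adding $g$ replaces the last term by $\max(1,\max_i z_i)$. So $g$ is free exactly when all the $z_i$ vanish, and these events are independent. ∎

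### 3.2. Fact-Wise Reductions

A *fact-wise reduction* is an injective polynomial-time map on facts that preserves conflicts and non-conflicts. It preserves $n$ and every function $\mu_f$. By Observation 3.1, filling the deleted attributes with a constant is a fact-wise reduction from $\Delta^*$ to $\Delta$.

Call a minimal non-closed attribute set of $\Delta^*$ a *core*. The next lemma streamlines the case analysis of [LKR20].

**Lemma 3.4.** *A nonempty residual is of one of the following types.*

- ***Type Z.** Two cores have different closures. Then $\Delta^*$ is not in BCNF, and $\Delta_Z$ reduces fact-wise to $\Delta^*$.*
- ***Type L.** There are at least three cores, and all have the same closure $U$. Then $\Delta_L$ reduces fact-wise to $\Delta^*$, and $\Delta^*$ is in BCNF if and only if $U$ contains all remaining attributes.*

*Proof.* Every left-hand side contains a core, and every core contains a left-hand side. This gives the claims about BCNF. If there were a single core $X$, then $X$ and its closure would form a removable pair. If there were exactly two cores with equal closures, they would form a removable pair. So one of the two types occurs.

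In both reductions, each attribute of $\Delta^*$ stores a projection of the source fact.

For type Z, choose cores $X_1,X_2$ such that $X_2$ is not contained in the closure $U$ of $X_1$. Use the following projections.

| Attributes | Store the projection on |
|---|---|
| $X_1\cap X_2$ | $\emptyset$ |
| $X_1\setminus X_2$ | $C$ |
| $(U\cap X_2)\setminus X_1$ | $B$ |
| $U\setminus(X_1\cup X_2)$ | $BC$ |
| $X_2\setminus U$ | $AB$ |
| all others | $ABC$ |

The conflicting agreement sets $C$, $AC$, $AB$ become $X_1$, $X_1$, $X_2$, which are not closed. The agreement sets $\emptyset$, $A$, $B$ become proper subsets of $X_2$, and $BC$ becomes $U$. These are closed. None of the resulting sets contains all attributes, so the map is injective.

For type L, choose any three cores $X_1,X_2,X_3$. An attribute stores the $i$th coordinate of the source fact exactly when it lies outside $X_i$. If two source facts differ on exactly the nonempty set $J$ of coordinates, their images agree on exactly $\bigcap_{i\in J}X_i$. This set never contains all attributes, and it is non-closed if and only if $|J|=1$. ∎

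Under $\Delta_L$, a *line of direction $i$* is a maximal set of facts that agree outside coordinate $i$. Two distinct facts conflict exactly when they share a line.

**Combining under $\Delta_L$.** Suppose that every branch has a single root, which is alone on its line of direction $i$. Rename values so that the roots agree outside coordinate $i$ and the branches share no other values. Put the new fact on the common line, with a fresh $i$th coordinate. This realizes the combination, and the new fact is alone on its other two lines.

**Twins in type L.** Let $V$ be a proper subset of the remaining attributes. The *$V$-twins* of a fact are copies that keep its values on $V$ and have fresh values elsewhere. We apply this to images of $\Delta_L$-facts in two situations.

- **(T1)** If $U$ is a proper subset, then the $U$-twins of a fact are mutually consistent and have the same outside conflicts as the fact.
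- **(T2)** If $X_1\cup X_2$ is a proper subset and the fact is alone on its line of direction 3, then its $(X_1\cup X_2)$-twins have the same outside conflicts as the fact. They form either a clique or a consistent set.

Both claims follow by intersecting the agreement sets $\bigcap_{i\in J}X_i$ with $V$, since proper subsets of cores are closed. They remain valid when several facts are replaced by twins.

**Lemma 3.5.** *Let $H$ be a graph of maximum degree three. Subdividing every edge of $H$ with four vertices yields a conflict graph of $\Delta_L$, with independence number $\alpha(H)+2|E(H)|$.*

*Proof.* Represent a vertex $v$ by $(v,v,v)$, and give distinct directions to the edges at $v$. Let $e=uv$ have direction $i$ at $u$ and direction $j$ at $v$, and choose two coordinates that include $i$ and $j$. Walk from $(u,u,u)$ to $(v,v,v)$ as follows. Set the two chosen coordinates to $e$, starting with $i$. Change the third coordinate to $v$. Then change the two chosen coordinates to $v$, ending with $j$.

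This is an induced path with four inner facts. A fact of another path can agree with an inner fact only on vertex names, and the choice of directions excludes any additional conflict. Finally, subdividing an edge with two vertices raises the independence number by one [Pol74]. ∎

The size grows linearly. Hence NP-hardness, APX-hardness of vertex cover, and the Gap-ETH statement of Section 2.3 all carry over to $\Delta_L$-databases, with other constants.

## 4. Estimating the Value

### 4.1. Classification

**Theorem 4.1.** *Let $\Delta$ be a set of FDs with a nonempty residual, and assume NP ⊄ BPP.*

1. *If the residual is Latin and all steps are plain, the optimal ratio is $\Theta(n^2/\log^2 n)$.*
2. *If the residual is Latin, some step is nested and none is crossing, then ratio $O(n^2/\log n)$ is achievable. Under randomized Gap-ETH, the optimal ratio is $\Theta(n^2/\log n)$.*
3. *In every other case, the optimal ratio is $\Theta(n^2)$.*

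The lower bounds in parts 1 and 3 follow from a stronger statement.

**Theorem 4.2.** *Let $\Delta$ have a nonempty residual, and let $0<\epsilon<1/2$. For some constant $c$, it is NP-hard to distinguish*
$$\mathrm{Sh}(f)\ge1-\epsilon\qquad\text{from}\qquad \mathrm{Sh}(f)\le c\log^2 n/n^2 .$$
*If the residual is not Latin or some step is crossing, the second bound can be replaced by $c/n^2$.*

In particular, unless NP ⊆ BPP, no constant additive error below $1/2$ is achievable.

### 4.2. Hardness Side

By (1), we need to control $\mu_f(p)$ at every sampling rate. We use two kinds of branches. A *switch* encodes an NP-hard question in a way that survives sampling at all rates $p\ge1/t$. A *ballast* handles smaller rates and becomes inactive at constant rates. NP-hardness that survives random deletion was studied, using blow-ups, by Bennett, Reichman and Shinkar [BRS19]. Facts have no twins under $\Delta_L$, so that case needs a different gadget.

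Below, $m$ is the size of the source instance. The integer $t$ is the larger of $m^4$ and a sufficiently large constant, and $\eta=\exp(-t^{1/3})$. Hidden constants may depend on $\Delta$ and $\epsilon$.

We call the two possible answers to the source question *on* and *off*. A *gate of strength $K$*, where $K\le t^{O(1)}$, is a branch with a single root $g$ such that:

- if the instance is on, then $\nu_g(p)\le2e^{-\Omega(Kp)}$ for $p\le1/t$, and $\nu_g(p)\le e^{-\Omega(t)}$ for $p\ge1/t$;
- if it is off, then $\nu_g(p)\ge1/2$ for $p\ge\epsilon$.

**Lemma 4.3.** *Combine $d=\lceil(2/\epsilon)\ln(1/\epsilon)\rceil$ copies of a gate of strength $K$ under $f$. If the instance is on, then $\mathrm{Sh}(f)=O(1/K^2)$ and $\max_p\mu_f(p)=O(1/K)$. If it is off, then $\mu_f(p)\ge1-\epsilon$ for $p\ge\epsilon$, and so $\mathrm{Sh}(f)\ge1-2\epsilon$.*

*Proof.* Lemma 3.3 gives $\mu_f=1-(1-p\nu_g)^d$. In the first case,
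$$\mu_f(p)\le 2dp\,e^{-\Omega(Kp)}+d\,e^{-\Omega(t)},$$
and both bounds follow. In the second case, $\mu_f(p)\ge1-(1-\epsilon/2)^d$ for $p\ge\epsilon$. ∎

#### Encodings that survive sampling

**Lemma 4.4.** *Let $E$ be a $\Delta_L$-database with $m$ facts, and let $L=t^2$. We can construct a $\Delta_L$-database $\hat E$ of size at most $3mt^4$ with the following property. For $p\ge1/t$, with probability at least $1-\eta$, a $p$-sample $S$ of $\hat E$ satisfies*
$$\alpha(S)=2Lm+\alpha(E)\quad\text{and}\quad\alpha(S\cup\{r\})=2Lm+\alpha(E\cup\{r\}).$$
*Here $r$ is any new fact that lies on a line of $E$ and whose remaining coordinate is fresh.*

*Proof.* For each fact $(a,b,c)$, take private values $a_j,b_j,c_j$ for $1\le j\le L$, and put $c_0=c$. Replace the fact by a gadget consisting of the *centers* $(a,b,c_i)$, for $1\le i\le L$, and two grids
$$(a_j,b,c_i),\qquad(a,b_j,c_i)\qquad(0\le i\le L,\ 1\le j\le L).$$
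The index $i$ is the row and $j$ is the column.

The centers form a clique, and the $i$th center conflicts with row $i$ of both grids. Within a grid, facts conflict when they share a row or a column. The two grids do not conflict. The centers and the two rows numbered 0 lie on the three original lines of $(a,b,c)$. Every other fact of the gadget has two private values. So conflicts between gadgets, and conflicts with $r$, occur only along original lines.

A consistent set has at most $2L+1$ facts in a gadget. To reach this number it must take a center and $L$ facts from each grid. It then uses row 0 of both grids, and therefore all three original lines. Thus the gadgets with $2L+1$ chosen facts, together with $r$ if it is chosen, correspond to a consistent set. This proves "$\le$" in both equations.

For "$\ge$", suppose that every gadget has a center in $S$. Suppose also that every grid, with any one row omitted, has $L$ consistent facts in $S$. Each gadget can then contribute $2L$ facts without using an original line, or $2L+1$ facts using all three. Both equations follow.

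It remains to bound the failure probability. All centers of a gadget are missing with probability at most $e^{-t}$. By Hall's theorem, if a sampled $L\times L$ grid lacks $L$ consistent facts, it has an empty $i\times j$ rectangle with $i+j=L+1$. This has probability at most
$$2\sum_{i\ge1}L^{2i}(1-p)^{iL/2}\le2\sum_{i\ge1}(t^4e^{-t/2})^i.$$
A union bound over gadgets, grids and omitted rows gives at most $\eta$. ∎

In the next lemma, a *claim* is a statement "$v\in I$" or "$v\notin I$" about a vertex set $I$. A claim is *valid* if it holds for every maximum independent set.

**Lemma 4.5.** *Let $H$ be a graph with $m$ vertices. We can construct a $\Delta_Z$-database $D_H$ of size at most $5m^2t^4$, and assign a claim to each fact, so that for $p\ge1/t$:*

- *if the claim of $h$ is valid, then $\nu_h(p)\ge1-\eta$;*
- *if its negation is valid, then $\nu_h(p)\le\eta$.*

*Claims "$v\notin I$" are used only for non-isolated $v$. The same statement holds for a non-BCNF residual of type L, provided that $H$ is given as the conflict graph of a $\Delta_L$-database.*

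*Proof.* Put $x=t^3$ and $w=2t^4$. For each edge $e=uv$ and each $1\le i\le w$, add the facts $((e,i),1,u)$ and $((e,i),1,v)$. For each vertex $v$, add $x$ facts $(*,1,v)$ and $w\deg(v)$ facts $(*,0,v)$, where every $*$ is a fresh value. A fact with $C=v$ claims "$v\in I$" if $B=1$, and "$v\notin I$" if $B=0$. The size is at most $n_0=5m^2t^4$.

For a vertex set $I$, let $W_I(S)$ be the number of distinct $A$-values among the facts of $S$ whose claims hold for $I$. Then $\alpha(S)=\max_IW_I(S)$. For a $p$-sample of $D_H$, the variable $W_I$ is a sum of independent indicators. If $e(I)$ is the number of edges inside $I$, then
$$\mathbb E\,W_I=2pw|E(H)|+px|I|-p^2w\,e(I).$$
We have $pw\ge2x$ and $|I|-e(I)\le\alpha(H)$. So the expectation for a maximum independent set exceeds that for any other set by at least $px$.

Every expectation is at most $pn_0$. By the Chernoff bound, the probability that some $W_I$ deviates from its mean by $px/4$ or more is at most
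$$2^{m+1}\exp\!\big(-px^2/(48n_0)\big)\le2^{m+1}e^{-\sqrt t/240}\le\eta.$$
Adding or removing $h$ changes each $W_I$ by at most one. So, outside this event, all maximizers are maximum independent sets, both with and without $h$.

If the claim of $h$ is valid, we can add $h$ to a maximum consistent subset. Indeed, the only other fact that can share its $A$-value claims that an adjacent vertex is in $I$. If the negation is valid, no maximum consistent subset uses $h$, so $h$ is blocked.

For type L, use (T1) to replace each vertex $v$ by $x$ consistent twins, all claiming "$v\in I$". Let $W_I$ count the sampled twins of vertices in $I$, for independent $I$. Its mean is $px|I|$, and the same argument applies. ∎

#### Proof of Theorem 4.2

By Lemma 4.3, applied with $\epsilon/2$, it suffices to build gates of strength $\Omega(n/\log n)$ or $\Omega(n)$, respectively, and to combine them within the schema. Case 1 gives the weaker bound for every residual of type L. Cases 2–4 give the stronger bound wherever it is claimed.

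**Case 1: type L.** We work under $\Delta_L$. An instance is a database $E$ with a line $Q$, and it is on if $\alpha(E\setminus Q)=\alpha(E)$. Otherwise $\alpha(E\setminus Q)=\alpha(E)-1$. Deleting lines one at a time computes $\alpha(E)$ from such answers, so the question is NP-hard.

Let $r$ be a new fact on $Q$ with a fresh remaining coordinate. It is free for $E$ exactly when the instance is on. The switch is $\hat E\cup\{r\}$ with root $r$. It has size at most $t^5$, and Lemma 4.4 gives, for $p\ge1/t$,
$$\mathrm{act}_{\rm sw}(p)\ge p/2\ \text{ if on},\qquad \mathrm{act}_{\rm sw}(p)\le2\eta\ \text{ if off}.\tag{2}$$

Let $N=t^7$ and $\ell=\lceil3\epsilon^{-2}\ln N\rceil$. The ballast is a clique of $\ell+1$ facts, one of which is the root. Its activity is $p(1-p)^\ell$. So, with $\kappa=1/2$,
$$\mathrm{act}_{\rm bal}(p)\ge\kappa p\ \text{ for }p\le1/t,\qquad \mathrm{act}_{\rm bal}(p)\le N^{-2}\ \text{ for }p\ge\epsilon.\tag{3}$$

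Combine $t^2$ switches and $N$ ballasts under $g$. By Lemma 3.3,
$$\nu_g=(1-\mathrm{act}_{\rm sw})^{t^2}(1-\mathrm{act}_{\rm bal})^N .$$
This is at most $e^{-\kappa Np}$ for $p\le1/t$. If the instance is on, it is at most $e^{-t/2}$ for $p\ge1/t$. If it is off, it is at least $1-2t^2\eta-1/N\ge1/2$ for $p\ge\epsilon$. So we have a gate of strength $\kappa N$.

Place the ballast cliques in direction 2, combine under $g$ in direction 1, and combine under $f$ in direction 3. The coordinates of the switches are permuted as needed. The total size is $n=\Theta(N\ell)$, so the strength is $\Omega(n/\log n)$.

**Case 2: type L, not Latin.** Some two cores do not cover the remaining attributes. Otherwise their common closure would contain all of them, and the residual would be Latin. Use these two cores as $X_1,X_2$ in Lemma 3.4.

Change only the ballast of Case 1. Start with two conflicting facts, a root and a leaf. Both are alone in direction 3. By (T2), we can replace the root by $\ell$ twins, which are all roots, and the leaf by $2\ell$ twins.

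The branch is active when exactly one root and no leaf is sampled. For $p\le1/t$, this has probability at least $\ell p/2$. It can be active only if more roots than leaves are sampled. For $p\ge\epsilon$, Hoeffding's inequality bounds this probability by $e^{-2\ell\epsilon^2/3}\le N^{-2}$. Thus (3) holds with $\kappa=\ell/2$, and the strength is $\Omega(n)$.

**Case 3: Latin residual and a crossing step $(X,Y)$.** For each edge $xy$ of a bipartite graph, create a group with the value $x$ on $X\setminus Y$, the value $y$ on $Y\setminus X$, and a constant on the other deleted attributes. Each group can hold the image of any $\Delta_L$-database. By Observation 3.1, two groups conflict completely if their edges meet, and not at all otherwise.

An instance is now a $\Delta_L$-database $E$ with an integer $1\le k\le m$, and it is on if $\alpha(E)\ge k$. The switch consists of two conflicting groups. The first holds $\hat E$, and all its facts are roots. The second holds $2Lm+k-1$ disjoint cliques of size $t^2$. For $p\ge1/t$, all these cliques meet the sample with probability at least $1-\eta$. Together with Lemma 4.4, this gives (2). The size is at most $t^5$.

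The ballast consists of a group of $\ell$ consistent roots and a conflicting group of $2\ell$ consistent facts. As in Case 2, it satisfies (3) with $\kappa=\ell/2$.

Combine as in Case 1, with $f$ and each copy of $g$ forming a group of its own. The conflicts between the groups form the line graph of a tree, so the construction can be realized. The strength is $\Omega(n)$.

**Case 4: type Z.** We work under $\Delta_Z$. Conflicting facts share an $A$-value or a $C$-value, and we keep these values distinct across branches except where stated. In particular, branches whose single roots have private $A$-values can be combined by giving the roots and the new fact a common $AB$-value.

Given a graph $H_0$ and an integer $k\geq1$, take two disjoint copies of $H_0$ and join them completely to an independent set of size $2k-1$. Call the result $H$, and let $v$ belong to the new independent set. The instance is on if $\alpha(H_0)\ge k$. In that case "$v\notin I$" is valid, and otherwise "$v\in I$" is valid.

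Root $D_H$ at a fact $(*,1,v)$, and combine $t^2$ copies under a fact $r$ with a private $C$-value. The result is our switch, of size at most $t^7$. By Lemmas 3.3 and 4.5, for $p\ge1/t$ we have $\nu_r(p)\ge3/4$ if on, and $\nu_r(p)\le1/4$ if off.

Put $s=t^{10}$ and $N=t^{17}$, and let $\ell$ be a constant with $(1-\epsilon)^\ell\le1/4$. Give a common $C$-value to the following facts:

- with $B=0$: the fact $g$ and $N+s$ further facts, all with private $A$-values;
- with $B=1$: $N$ facts with private $A$-values, and the roots of $2s$ switches;
- with $B=2$: one member of each of $2N$ cliques, where a clique consists of $\ell+1$ facts that share an $AB$-value.

The $B$-values inside each branch are renamed accordingly. The only new conflicts are between listed facts with different $B$-values.

Let $Z_b$ count the listed facts with $B=b$, other than $g$, that are sampled and free within their own branch. A consistent set uses listed facts with only one $B$-value. Hence $g$ is free exactly when $Z_0\ge\max(Z_1,Z_2)$. The $Z_b$ are independent sums of $O(N)$ independent indicators, with
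$$\mathbb EZ_0=p(N+s),\qquad\mathbb EZ_1=p(N+2s\nu_r),\qquad\mathbb EZ_2=2Np(1-p)^\ell.$$

For $p\le1/t$, we have $\mathbb EZ_0\le1.1Np$ and $\mathbb EZ_2\ge1.9Np$. The Chernoff bound gives $\nu_g\le2e^{-\Omega(Np)}$.

If the instance is on and $p\ge1/t$, then $\mathbb EZ_1-\mathbb EZ_0\ge t^9/2$. Hoeffding's inequality gives $\nu_g\le e^{-\Omega(t)}$.

If it is off and $p\ge\epsilon$, then $\mathbb EZ_0$ exceeds both other means by at least $\epsilon s/2$, so $\nu_g\ge1/2$.

This is a gate of strength $N$ and size $O(N)$. Its root has a private $A$-value, so Lemma 4.3 can be applied within the schema. ∎

#### The bound for nested steps

**Lemma 4.6.** *If the residual is Latin and some step is nested, then randomized Gap-ETH rules out ratio $o(n^2/\log n)$.*

*Proof.* A nested step allows two groups that conflict completely. Let $E$ be a $\Delta_L$-database with $m$ facts, and let $k=\Theta(m)$ be such that either $\alpha(E)\ge k$ or $\alpha(E)\le(1-\gamma)k$. Put $N=\lceil2^{\theta k}\rceil$ for a small constant $\theta>0$.

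The first group is the disjoint union of $E$, a fact $f$, and $b=\lfloor\gamma k/4\rfloor$ cliques of size $N$. The second is a consistent set of $\lceil(1-\gamma/2)k\rceil$ facts. Thus $n=\Theta(kN)$. Let $Z$ be the number of sampled facts of the second group. Then $f$ is blocked exactly when $Z$ exceeds the value of $\alpha$ on the sample of the first group without $f$.

Suppose that $\alpha(E)\le(1-\gamma)k$. That value is then at most $(1-3\gamma/4)k$. For $p\ge1-\gamma/8$ we have $\mathbb EZ\ge(1-5\gamma/8)k$, so $\mu_f(p)\ge1/2$ for large $k$. Hence $\mathrm{Sh}(f)\ge\gamma/16$.

Suppose that $\alpha(E)\ge k$. We consider three ranges, with exponents that do not depend on $\theta$.

- For $p\ge\gamma/16$, the sample of a fixed consistent $k$-subset of $E$ has size at least $Z$, except with probability $e^{-\Omega(k)}$.
- For $k/N\le p\le\gamma/16$, every clique meets the sample and $Z\le b$, except with probability $e^{-\Omega(k)}$.
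- For $p\le k/N$, blocking requires either $Z\ge2$, or $Z=1$ and no sampled clique member. So $\mu_f(p)\le k^2p^2+kp\,e^{-pbN}$.

For every sufficiently small fixed $\theta$, integration gives
$$\mathrm{Sh}(f)\le e^{-\Omega(k)}+k^5/N^3+k/(bN)^2=O(\log n/n^2).$$
An algorithm with ratio $o(n^2/\log n)$ and running time $n^a$ therefore separates the two cases, for large $m$, in time $2^{O(a\theta m)}$. Taking $\theta$ small contradicts Gap-ETH. ∎

### 4.3. Tractability Side

Returning $d_f/n^2$ achieves ratio $n^2$ for every FD set, by Lemma 3.2(1). This completes part 3 of Theorem 4.1.

**Lemma 4.7.** *For databases over a Latin residual, ratio $O(n^2/\log^2n)$ is achievable in deterministic polynomial time.*

*Proof.* Let there be $k$ keys, and call a maximal set of facts that agree on a given key a *line*. Distinct facts conflict exactly when they share a line.

The complements of the keys are pairwise disjoint. So if a fact outside a line conflicts with a member of the line, the two agree on the complement of the line's key. Consequently,

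(∗) a fact outside a line conflicts with at most one member of that line.

If $f$ has no neighbor, return 0. Otherwise, let $d$ be the least degree of a neighbor of $f$, put $u=n/d\geq 1$, and return
$$\hat s=\max\{u^2/(2n^2),\ d_f/n^2\}.$$
This is a lower bound by Lemma 3.2(1). If $u\ge\ln n$ or $d_f\ge\ln^2n$, the ratio follows from $\mathrm{Sh}(f)\le1$. Assume that neither holds and that $n$ is large.

Every neighbor $g$ of $f$ lies on a line $Q_g$ with at least $d/k$ other facts. This line does not contain $f$, since $d/k>d_f$. By (∗), its members have disjoint sets of neighbors outside the line, and only $g$ conflicts with $f$. Hence at least $d/(2k)$ members other than $g$ have at most $2ku$ outside neighbors.

Call such a member *spare* if it is sampled and none of its outside neighbors is. Within a line these events are independent, and each has probability at least $p(1-p)^{2ku}$.

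If every $Q_g$ has a spare member, then $f$ is free. Indeed, in a maximum consistent subset of the sample we can replace each neighbor $g$ of $f$, in turn, by a spare member of $Q_g$.

For $n^{-1/3}\le p\le1-n^{-1/(6ku)}$, each candidate is spare with probability at least $n^{-2/3}$. In this range,
$$\mu_f(p)\le d_f\exp\!\big(-n^{1/3}/(2k\ln n)\big)=o(1/n).$$
Using $e^{-y}\le y^{-2}$, we obtain $\mathrm{Sh}(f)=O(n^{-1/(6ku)})=O(u^2/\ln^2n)$. Dividing by $\hat s$ gives the claimed ratio. ∎

If all steps are plain, different groups do not conflict. Applying Lemma 4.7 to the group of $f$ completes part 1.

For part 2, suppose that no step is crossing. If $d_f=0$ or $d_f\ge\ln n$, return $d_f/n^2$. Otherwise, write the $i$th step as $(X_i,Y_i)$ with $X_i\subseteq Y_i$. Let $M_i$ be the set of facts that agree with $f$ on the attributes of the first $i$ steps, with $M_0=D$. Let $B_i$ be the set of facts of $M_{i-1}\setminus M_i$ that agree with $f$ on $X_i$.

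By Observation 3.1, the sets $M_i$ and $B_i$ conflict completely, and neither conflicts with the rest of $M_{i-1}$. It follows that $f$ is blocked by $S$ if and only if it is blocked within its group $M$, or
$$\alpha(S\cap B_i)>\alpha(S\cap M_i)\quad\text{for some }i.\tag{4}$$
Let $\beta$ be the probability of (4) when $S$ is the set of predecessors of $f$. Then
$$\max\{\mathrm{Sh}(M,f),\beta\}\le \mathrm{Sh}(D,f)\le \mathrm{Sh}(M,f)+\beta.$$

Since $|B_i|\le d_f<\ln n$, testing (4) requires only values of $\alpha$ truncated at $\lceil\ln n\rceil$. These are obtained from the truncated values of the groups by sums and maxima. Within a group, the task is to find up to $\lceil\ln n\rceil$ facts whose $k$-element sets of lines are disjoint. Color coding [AYZ95] solves it in time $2^{O(k\ln n)}n^{O(1)}$, which is polynomial.

By sampling orderings, we can therefore compute $\tilde\beta$ with $|\tilde\beta-\beta|\le n^{-2}$, with probability at least $3/4$. Return the maximum of $n^{-2}$, $\tilde\beta-n^{-2}$, and the estimate of Lemma 4.7 for $M$. The output $\hat s$ is at most $\mathrm{Sh}(D,f)$, and $\beta\le3\hat s$. So the ratio in this case is $O(n^2/\log^2n)$. This completes the proof of Theorem 4.1. ∎

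### 4.4. Other Semivalues

A *semivalue* replaces the uniform measure in (1) by a fixed probability measure $\xi$ on $[0,1]$ [DNW81]. The Banzhaf value is $\mu_f(1/2)$. If $\xi$ is concentrated at 0, all values are zero.

**Corollary 4.8.** *Let $\Delta$ have a nonempty residual, and assume NP ⊄ BPP. If $\xi$ is not concentrated at 0, its semivalue cannot be estimated in polynomial time with ratio $o(n/\log n)$. For some $c>0$, the Banzhaf value cannot be estimated in polynomial time with ratio $2^{n^c}$.*

*Proof.* Choose $\epsilon<1/2$ with $\xi([\epsilon,1])>0$, and use the gates above. By Lemma 4.3, the semivalue is $\Omega(1)$ for off instances and $O(\log n/n)$ for on instances. For on instances we also have $\mu_f(1/2)\le e^{-\Omega(t)}$, and $n\le t^{O(1)}$. ∎

### 4.5. Generalization to Multiple Relations

The repair cost is a sum over relations, so the value of a fact depends only on its own relation. The optimal ratio for a schema with several relations is therefore the largest of the ratios for its relations.

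## 5. Selecting a Most Responsible Fact

### 5.1. Dichotomy

An algorithm *selects with ratio $\rho$ and error $\delta$* if, on every nonempty database, it returns with probability at least $1-\delta$ a fact $f$ such that
$$\mathrm{Sh}(f)\ge\max_{h\in D}\mathrm{Sh}(h)/\rho(n).$$
The error matters here. Repetition does not obviously reduce it, since we cannot estimate the values of the returned facts.

Error $1/2$ is easy for every FD set. By Lemma 3.2(2), one of any two conflicting facts has value at least $(1-\ln2)/2>1/7$. Tossing a coin between them selects with ratio 7.

**Theorem 5.1.** *Let $\Delta$ be a set of FDs.*

1. *If the residual is in BCNF, then for every $\delta>0$ there is a randomized polynomial-time algorithm that selects with error $\delta$ and a constant ratio depending on $\Delta$ and $\delta$.*
2. *Otherwise, there is a constant $\delta>0$ such that no randomized polynomial-time algorithm selects with ratio $n^{1/5}$ and error $\delta$, unless NP ⊆ BPP.*

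### 5.2. Hardness Side

We use a self-reduction, in the spirit of work on approximating NP witnesses [FLN00]. Suppose that an algorithm selects with ratio $n^{1/5}$ and error $\delta$. Let $H$ be the conflict graph of a $\Delta_L$-database. Since the residual is not in BCNF, Lemma 4.5 applies to $H$ and its induced subgraphs, whichever type the residual has.

As long as $H$ has an edge, run the algorithm on $D_H$. If the returned fact claims "$v\in I$", delete $v$ from $H$. If it claims "$v\notin I$", delete a neighbor of $v$. The deleted vertices form a vertex cover of the original graph.

A fact with a valid claim has Shapley value at most $1/t+\eta\le2/t$. On the other hand, $D_H$ contains a conflict and has size $n\le5t^{9/2}$. So a successful call returns a fact of value at least
$$1/(7n^{1/5})=\Omega(t^{-9/10}),$$
which exceeds $2/t$. Its claim therefore fails for some maximum independent set $I$. For either form of the claim, the deleted vertex is outside $I$. It thus belongs to a minimum vertex cover, and its deletion lowers the vertex cover number by one.

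Every call succeeds with probability at least $1-\delta$, whatever happened before. If the original vertex cover number is $\tau$, the expected number of deletions is consequently at most $\tau/(1-\delta)$. By Markov's inequality, the best of sufficiently many runs approximates vertex cover within any fixed factor above $1/(1-\delta)$, with probability at least $3/4$. For small $\delta$, this contradicts the APX-hardness given by Lemma 3.5, unless NP ⊆ BPP. ∎

For type Z, Lemma 4.5 applies to all graphs, so the same proof gives more.

**Corollary 5.2.** *Let the residual be of type Z. Polynomial-time selection with ratio $n^{1/5}$ and any constant error $\delta<1/2$ yields a randomized polynomial-time approximation of vertex cover, on all graphs, within a constant factor below 2.*

Such an approximation is NP-hard under the Unique Games Conjecture [KR08], and a recent preprint [Ope26] states this hardness without the conjecture. Given this hardness and NP ⊄ BPP, the coin toss has the best possible constant error for the FDs of Example 1.1, even if its ratio is relaxed from 7 to $n^{1/5}$.

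### 5.3. Tractability Side

Suppose first that every group of $D$ is consistent. Then $\alpha(S)$ is computable in polynomial time for every $S\subseteq D$, by the recursion of [LKR20]. At a step $(X,Y)$, split the facts by their values on $X\cup Y$. View each part as an edge between its $X$-value and its $Y$-value, weighted by its own value of $\alpha$. By Observation 3.1, a maximum-weight bipartite matching gives $\alpha$ of the union. The recursion ends at subsets of groups, where $\alpha$ is the cardinality.

Nonzero values are at least $1/n^2$, so sampling orderings gives an FPRAS for every fact, as in [LK22]. We return a fact with the largest estimate. This achieves ratio $1+\epsilon$ with any desired error.

Suppose now that some group $M$ is inconsistent. By Lemma 3.2(3), it suffices to find a fact whose value within $M$ is at least a positive constant. Let $\Delta^*$ have $k$ keys. Since it is in BCNF, two distinct facts of $M$ conflict exactly when they agree on a key. Choose $s_0$ such that $2(1+\ln s)/s\le\delta$ for all $s\ge s_0$.

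If some $s\ge s_0$ facts of $M$ agree on a key, return one of them uniformly at random. By Lemma 3.2(2) and Markov's inequality, its value is at least $1/2$ with probability at least $1-\delta$.

Otherwise, all degrees within $M$ are below $ks_0$. Return any fact that has a neighbor in $M$. By Lemma 3.2(1), its value is at least $(ks_0)^{-2}$.

No value exceeds 1, so the ratio is constant in both cases. This completes the proof of Theorem 5.1. ∎

### 5.4. Generalization to Multiple Relations

The lower bound applies as soon as one relation has a residual that is not in BCNF. If all residuals are in BCNF, the algorithm extends directly. An inconsistent group in any relation supplies a fact of constant value, and if there is no such group, every fact has an FPRAS.

## 6. Conclusions

Under the stated complexity assumptions, we determined the optimal ratio for estimating the Shapley value of repair cost for every set of FDs. Whenever the cost is NP-hard, no polynomial-time estimate improves on the trivial ratio $n^2$ by more than a factor of order $\log^2n$, although the cost itself is approximable within 2. Selecting a highly responsible fact is possible for a larger class of FD sets, namely those whose residual is in BCNF.

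Several questions remain. In part 2 of Theorem 4.1, the assumption NP ⊄ BPP alone gives only the lower bound $n^2/\log^2n$. We do not claim that the exponent $1/5$ in Theorem 5.1 is optimal. We also do not know whether selection for BCNF residuals can be made deterministic, or can have a ratio independent of the error. Finally, it would be useful to know whether the jump from an FPRAS to a polynomial ratio persists for denial constraints.
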